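\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fl}{\underline{f}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Step}{Step}
\DeclareMathOperator*{\Argmin}{Arg\,min}

\title{Optimal Acceleration of High-Order Methods\\ for Every Smoothness Profile}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much of the smoothness of a convex function a high-order method actually has to pay for. \citet{kg22} and \citet{carmon22} reach the error $\cO(L_pR^{p+1}N^{-(3p+1)/2})$ with $N$ calls to the $p$-th order oracle, where $R$ bounds the distance to a solution and $L_p$ is the Lipschitz constant of the $p$-th derivative. This constant is determined by the single worst direction. We give an algorithm with the error $\cO(N\omega_N(RN^{-3/2}))$, where $\omega_N(r)$ measures, roughly, the Taylor error that can occur at distance $r$ in each of $N$ orthogonal directions. Up to a factor depending on $p$, the new bound is never worse than the old one, and it can be smaller by a factor $N^{(p+1)/2}$. It contains no logarithms and does not require Lipschitz continuity, and the only parameter of the algorithm is $R$. For every profile $\omega$ that occurs, we prove a matching lower bound for deterministic methods. If the Kolmogorov widths of the variation of the $p$-th derivative decay as $k^{-\beta}$, the same algorithm has the rate $N^{-(3p+1)/2-\beta}$, which is again optimal.
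\end{abstract}

\section{Introduction}

Fix an integer $p\geq2$ and a convex function $f\colon\R^d\to\R$ with continuous derivatives up to order $p$. We consider the problem
\begin{equation}\label{eq:main}
f^*=\min_{x\in\R^d}f(x).
\end{equation}
A method starts within distance $R$ of a solution. It learns about $f$ only through the $p$-th order oracle, which returns the value and the first $p$ derivatives at a chosen point. We study the error attainable with $N$ oracle calls.

\paragraph{First-order methods.}
For functions with a Lipschitz gradient, the optimal rate $N^{-2}$ is due to \citet{nesterov83}. The level methods of \citet{lan15} are optimal for all H\"older classes of the gradient at once. On quadratic problems, the largest eigenvalue does not determine the rate, since conjugate gradients dispose of a few large eigenvalues at a small cost \citep{axelsson86}. \citet{liu23} obtained gradient complexities that adapt to the decay of the spectrum and are nearly optimal for quadratics. Cutting-plane methods have recently been used to adapt to an unknown intrinsic dimension \citep{gladin26} and to interpolate between dimension-free and dimension-dependent rates \citep{alldim26}.

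\paragraph{Second-order methods.}
Following the cubic Newton method of \citet{np06}, \citet{ms13} reached the rate $N^{-7/2}$ up to a logarithm. \citet{arjevani19} showed that this exponent cannot be improved. Later work treats unknown parameters \citep{carmon22,agafonov26} and the reuse of Hessians \citep{zhang26}. \citet{liu23} and \citet{dsj24} exploit the spectrum of the \emph{Hessian} on non-quadratic problems, but the \emph{variation} of the Hessian is still measured in the worst direction.

\paragraph{High-order methods.}
Building on the tensor steps of \citet{nesterov21}, \citet{gasnikov19} obtained the rate $N^{-(3p+1)/2}$ up to a logarithm. \citet{kg22} and, independently, \citet{carmon22} removed the logarithm. Their methods find an $\epsilon$-accurate solution with
\begin{equation}\label{eq:old}
\cO\left(1+(L_pR^{p+1}/\epsilon)^{2/(3p+1)}\right)
\end{equation}
oracle calls. This matches the deterministic lower bound of \citet{arjevani19} and the randomized lower bound of \citet{dorn26}. The framework of \citet{carmon22} also covers H\"older continuous derivatives, for which \citet{gn20} gave lower bounds. For general $p$, these methods are tuned to the smoothness class. \citet{he25} develop adaptive tensor methods and leave their optimal and H\"older versions as future work.

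\subsection{Main Contribution: One Method for All Smoothness Profiles}

By the lower bounds, \eqref{eq:old} is final as a function of $L_p$, $R$ and $\epsilon$. However, the functions behind these bounds are irregular in about $N$ orthogonal directions, whereas one direction is enough to make $L_p$ large. This leads to the following question.
\begin{center}
\em Can a $p$-th order method pay only for the irregularity that is present in $N$ directions,\\ without being told which directions these are?
\end{center}
We show that it can. To each $f$ we attach a \emph{smoothness profile} $\omega_n(r)$ (Definition~\ref{def:profile}), which is non-increasing in $n$ and satisfies $\omega_n(r)\leq L_pr^{p+1}$. After $N$ oracle calls, our method holds a point $x$ with
\begin{equation}\label{eq:new}
f(x)-f^*\leq C_p\,N\,\omega_N\!\left(RN^{-3/2}\right).
\end{equation}
The estimate $\omega_N(r)\leq L_pr^{p+1}$ turns \eqref{eq:new} into \eqref{eq:old}. Any decay of $\omega_n$ in $n$ gives a faster rate, as Table~\ref{tab:main} illustrates. Moreover, \eqref{eq:new} is tight for every profile, with constants that depend only on $p$.

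\begin{table}[t]
\centering
\caption{Error after $N$ oracle calls, up to constant factors. Here $q=p+\nu$, where $\nu\in(0,1]$ is the H\"older exponent. The classes are defined in Corollary~\ref{cor:classes} and Theorem~\ref{thm:width}. The middle column is what the results of \citet{kg22} and \citet{carmon22} give. Each entry of the last column is matched by a lower bound (Theorem~\ref{thm:lower}).}
\label{tab:main}
\medskip
\begin{tabular}{lll}
\toprule
\bf Class & \bf Earlier guarantee & \bf Algorithm~\ref{alg:main} (given only $R$)\\
\midrule
Lipschitz $p$-th derivative & $L_pR^{p+1}N^{-(3p+1)/2}$ & $L_pR^{p+1}N^{-(3p+1)/2}$\\
H\"older $p$-th derivative & $LR^qN^{-(3q-2)/2}$ & $LR^qN^{-(3q-2)/2}$\\
Average of ridge functions & $LR^qN^{-(3q-2)/2}$ & $LR^qN^{-3q/2}$\\
Unknown seminorm of trace one & $LR^qN^{-(3q-2)/2}$ & $LR^qN^{-(2q-1)}$\\
Widths at most $L(k+1)^{-\beta}$ & $LR^{p+1}N^{-(3p+1)/2}$ & $LR^{p+1}N^{-(3p+1)/2-\beta}$\\
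Arbitrary profile $\omega$ & & $N\omega_N(RN^{-3/2})$\\
\bottomrule
\end{tabular}
\end{table}

The rest of the paper has three parts: {\bf(i)}~Section~\ref{sec:prelim} states the assumptions and defines the profile; {\bf(ii)}~Section~\ref{sec:old} recalls the known optimal methods and explains what ties their analysis to $L_p$; {\bf(iii)}~Section~\ref{sec:new} builds the new algorithm and states the upper and lower bounds. All proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

Norms and inner products are Euclidean, and $\preceq$ is the order of positive semidefinite matrices. We regard $\nabla^if(x)$ as a symmetric $i$-linear form and write $\nabla^if(x)[h]^i$ for its value at $(h,\ldots,h)$. The Taylor polynomial of $f$ at $y$ is
\[
\Phi(x;y)=\sum_{i=0}^p\frac1{i!}\nabla^if(y)[x-y]^i,
\]
and $\nabla\Phi(x;y)$ is its gradient in $x$. A point $x$ is \emph{$\epsilon$-accurate} if $f(x)-f^*\leq\epsilon$. As in \citet{kg22}, complexity means the number of oracle calls. Unless stated otherwise, hidden constants depend only on $p$.

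\begin{assumption}\label{ass:f}
The function $f$ is convex and $p$ times differentiable, and $\nabla^pf$ is uniformly continuous on $\R^d$.
\end{assumption}

\begin{assumption}\label{ass:R}
We are given $x^0\in\R^d$ and $R>0$ such that some solution $x^*$ of \eqref{eq:main} satisfies $\norm{x^*-x^0}\leq R$.
\end{assumption}

Both assumptions are in force throughout. The first is weaker than the Lipschitz condition behind \eqref{eq:old}, which reads $|\nabla^pf(x)[h]^p-\nabla^pf(x')[h]^p|\leq L_p\norm{x-x'}\norm h^p$.

\begin{definition}\label{def:profile}
For $u\in\R^d$, let
\[
\Omega(u)=\sup_{x\in\R^d,\ |t|\leq1}\left|\nabla^pf(x+tu)[u]^p-\nabla^pf(x)[u]^p\right|.
\]
The smoothness profile of $f$ is
\[
\omega_n(r)=\sup\Big\{\min_{1\leq i\leq n}\Omega(u_i)\ :\ \sum_{i=1}^nu_iu_i^\top\preceq r^2I\Big\},\qquad n\geq1,\quad r>0.
\]
We also set $E_n=n\,\omega_n(Rn^{-3/2})$. When the function needs to be specified, we write $\omega_n(r;f)$ and $E_n(f)$.
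\end{definition}

The basic example of an admissible family $u_1,\ldots,u_n$ consists of $n$ orthogonal vectors of length $r$. The matrix inequality also makes sense for $n>d$. The profile is finite by Assumption~\ref{ass:f}, and the Lipschitz condition gives $\omega_n(r)\leq L_pr^{p+1}$.

\begin{lemma}\label{lem:profile}
The profile is non-increasing in $n$ and non-decreasing in $r$. For all $x,u\in\R^d$, $s>0$ and integers $m\geq1$,
\begin{gather}
|f(x+u)-\Phi(x+u;x)|\leq\Omega(u)/p!,\label{eq:taylor}\\
\omega_n(sr)\geq\frac{s^p}{\lceil1/s\rceil}\,\omega_n(r),\qquad\omega_{mn}(r)\geq\omega_n(r/\sqrt m).\label{eq:scale}
\end{gather}
The sequence $E_n$ is non-increasing, and $E_n\leq2^{2p+1}E_{2n}$.
\end{lemma}

We will use three classical inequalities.
\begin{itemize}
\item \emph{Bernstein's inequality} \citep[see][]{be95}. A real polynomial $\pi$ of degree at most $p$ satisfies $|\pi'(0)|\leq(p/s)\max_{|t|\leq s}|\pi(t)|$ for every $s>0$.
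\item \emph{Gr\"unbaum's inequality} \citep[Lemma~5.12]{lv07}. For a log-concave probability density on $\R^d$, each closed half-space containing the centroid has probability at least $1/e$.
\item \emph{\v Sid\'ak's inequality} \citep{sidak67}. If $(X_1,\ldots,X_m)$ is a centered Gaussian vector and $c_i>0$, then $\Pr(|X_i|\leq c_i\text{ for all }i)\geq\prod_i\Pr(|X_i|\leq c_i)$.
\end{itemize}

\section{Tensor Methods That Are Optimal in the Worst Direction}\label{sec:old}

This section is motivation only, and the proofs do not depend on it.

\subsection{Accelerated Proximal Framework}

Both methods that attain \eqref{eq:old} rest on the scheme of \citet{ms13}. The scheme keeps an approximate solution $x$ and an auxiliary point $z$. At a point $y$ between them, it approximately minimizes $f+\norm{\cdot-y}^2/(2\lambda)$. It then moves $z$ against the gradient of $f$ at the result. The analysis tracks a weighted sum of $f(x)-f^*$ and $\norm{z-x^*}^2$.

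In a run of $N$ iterations, a typical proximal step has length at most of order $RN^{-3/2}$. The Taylor error at that distance is of order $L_p(RN^{-3/2})^{p+1}$, and $N$ such errors add up to the known rate. \citet{kg22} fix the stepsizes $\lambda$ in advance from $L_p$ and $R$, whereas \citet{carmon22} adjust them during the run.

\subsection{The Problems with a Single Smoothness Constant}

A scalar stepsize shortens the step in all directions, even if the Taylor model is poor in only one. It is natural to change the norm instead, so that only the bad directions are penalized. This raises two difficulties. First, the bad directions are unknown, and they may vary from point to point. Second, the potential has to be measured in the new norm. If $x^*-x^0$ has a large component in a penalized direction, the distance to the solution grows and can cancel the gain in smoothness.

\section{A Tensor Method That Is Optimal for Every Profile}\label{sec:new}

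\subsection{The Key Idea}

We minimize the Taylor model over an ellipsoid. Whenever the model proves inaccurate, we contract the ellipsoid in the plane determined by the step and the observed error. This plane contains a vector $u$ with large $\Omega(u)$. The vectors produced by different contractions automatically satisfy the matrix inequality of Definition~\ref{def:profile}, so the profile bounds the number of contractions.

To avoid paying for the change of norm, we give up the potential $\norm{z-x^*}^2$. The point $z$ becomes the center of a Gaussian measure restricted by cutting planes. An accurate step that does not decrease $f$ yields a cut that keeps a whole ellipsoid around $x^*$. The number of such cuts depends on this ellipsoid only through the logarithm of its volume. Thus each contraction costs $\cO(1)$ additional cuts, wherever $x^*$ lies.

Several components have earlier sources. The center-of-gravity method is due to \citet{levin65} and \citet{newman65}, and space dilation to \citet{shor70}. Centers of log-concave measures were used for linear classification by \citet{gnt04}, and \citet{bl16} combined acceleration with centers of localization sets. The outer loop with a target level follows \citet{lan15}. Steps over a small region are related to ball acceleration \citep{carmon20} and to contracting-point methods \citep{dn23}. Our contribution is the profile, together with the two counting arguments above.

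\subsection{Ellipsoidal Tensor Step}

For $y\in\R^d$ and an invertible matrix $A$, define $(a,x^+,g,w)=\Step(y,A)$ by
\begin{equation}\label{eq:step}
a\in\Argmin_{\norm{a'}\leq1}\Phi(y+Aa';y),\qquad x^+=y+Aa,\qquad g=\nabla f(x^+),\qquad w=g-\nabla\Phi(x^+;y).
\end{equation}
The step takes two oracle calls, at $y$ and at $x^+$. By the next lemma, a small value of $\norm{A^\top w}$ means that $x^+$ nearly minimizes $f$ on the ellipsoid, and a large value exposes an irregular direction.

\begin{lemma}\label{lem:step}
The output of \eqref{eq:step} satisfies
\begin{equation}\label{eq:stat}
\ip g{x^+-y}+\norm{A^\top g}\leq2\norm{A^\top w}.
\end{equation}
Moreover, there is $c\in\spn\{a,A^\top w\}$ such that
\begin{equation}\label{eq:witness}
\norm c\leq\frac32,\qquad\Omega(Ac)\geq\frac{(p-1)!}4\norm{A^\top w}.
\end{equation}
\end{lemma}

\subsection{Gap Reduction by Gaussian Localization}

We maintain a point $x$ and a lower bound $\fl\leq f^*$, and call $f(x)-\fl$ the \emph{gap}. Algorithm~\ref{alg:gap} tries to reduce the gap by a constant factor with $\cO(n)$ oracle calls.

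Given a Gaussian measure $\gamma$ and a convex set $K$ with $\gamma(K)>0$, we call $z$ a \emph{center} of $(\gamma,K)$ if $\gamma(K\cap S)\geq\gamma(K)/3$ for every closed half-space $S$ containing $z$. By Gr\"unbaum's inequality, the centroid of $\gamma$ restricted to $K$ is a center. A hyperplane through a center leaves between $1/3$ and $2/3$ of the mass on each side. In particular, $\gamma(K)$ stays positive in Algorithm~\ref{alg:gap}.

\begin{algorithm}[t]
\caption{Gap Reduction}\label{alg:gap}
\begin{algorithmic}[1]
\State {\bf input:} $x\in\R^d$, a number $\fl\leq f^*$ with $\fl<f(x)$, an integer $n\geq1$
\State $\eta=(f(x)-\fl)/3$, \ $\ell=\fl+\eta$, \ $\rho=R/\sqrt{3n}$
\State $\gamma=\cN(x^0,\rho^2I/4)$, \ $K=\R^d$, \ $B=\rho I$
\Loop
\State let $z$ be a center of $(\gamma,K)$, and let $y=x+(z-x)/n$
\State $(a,x^+,g,w)=\Step(y,B/n)$
\If{$f(x^+)\leq f(x)-\eta/(2n)$}
\State $x=x^+$ \Comment{descent}
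\ElsIf{$\norm{B^\top w}>\eta/4$}
\State let $\Pi$ be the orthogonal projector onto $\spn\{a,B^\top w\}$
\State $B=B(I-\Pi/2)$ \Comment{contraction}
\Else
\State $K=K\cap\{\xi:\ip g{\xi-z}\leq0\}$ \Comment{cut}
\EndIf
\State {\bf if} $f(x)\leq\ell+\eta$ {\bf then return} $(x,\fl,\text{success})$
\State {\bf if} $21n$ cuts have been made {\bf then return} $(x,\ell,\text{success})$
\State {\bf if} $n$ contractions have been made {\bf then return} $(x,\fl,\text{failure})$
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:gap}
Let $\delta$ be the gap of the input of Algorithm~\ref{alg:gap}. The algorithm stops after at most $48n$ oracle calls. It returns a valid lower bound on $f^*$ and a gap of at most $\delta$. In the case of success, the new gap is at most $2\delta/3$. In the case of failure,
\begin{equation}\label{eq:fail}
\delta\leq\frac{48E_n}{(p-1)!}.
\end{equation}
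\end{theorem}

\subsection{The Profile-Optimal Tensor Method}

Algorithm~\ref{alg:main} obtains an initial gap from one step over the whole ball. It then runs Algorithm~\ref{alg:gap} repeatedly and doubles $n$ after each failure. It can be interrupted at any time, and its gap certifies the accuracy reached.

\begin{algorithm}[t]
\caption{Profile-Optimal Tensor Method}\label{alg:main}
\begin{algorithmic}[1]
\State {\bf input:} $x^0\in\R^d$, $R>0$
\State $(a,x,g,w)=\Step(x^0,RI)$
\State $\fl=f(x)+\ip g{x^0-x}-R\norm g$, \ $n=1$
\While{$f(x)>\fl$}
\State update $(x,\fl)$ by Algorithm~\ref{alg:gap} with parameter $n$
\State {\bf if} this run failed {\bf then} $n=2n$
\EndWhile
\State {\bf output:} $x$
\end{algorithmic}
\end{algorithm}

The following theorem is our main result.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:f} and~\ref{ass:R} hold, let $\epsilon>0$, and let $n$ be any positive integer such that
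\[
48\,n\,\omega_n\!\left(Rn^{-3/2}\right)\leq(p-1)!\,\epsilon.
\]
Then Algorithm~\ref{alg:main} finds an $\epsilon$-accurate solution within $768(2p+1)n$ oracle calls. Furthermore, for every $N\geq2$, its current point after $N$ calls satisfies \eqref{eq:new}, where $C_p$ depends only on $p$.
\end{theorem}

For an $L_p$-Lipschitz $p$-th derivative, the choice
\[
n=\left\lceil\left(\frac{48L_pR^{p+1}}{(p-1)!\,\epsilon}\right)^{2/(3p+1)}\right\rceil
\]
is always admissible and gives \eqref{eq:old}. The next corollary lists further consequences. In each case, the algorithm knows nothing about the class.

\begin{corollary}\label{cor:classes}
Let $\nu\in(0,1]$, $q=p+\nu$ and $N\geq2$. The error of Algorithm~\ref{alg:main} after $N$ calls is bounded as follows.
\begin{enumerate}
\item[(a)] If $|\nabla^pf(x)[h]^p-\nabla^pf(x')[h]^p|\leq L\norm{x-x'}^\nu\norm h^p$ for all $x,x',h$, the error is $\cO(LR^qN^{-(3q-2)/2})$.
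\item[(b)] If $f(x)=\frac1m\sum_{j=1}^m\varphi_j(\ip{a_j}x)$, where $\norm{a_j}\leq1$ and each $\varphi_j^{(p)}$ is $\nu$-H\"older with constant $L$, the error is $\cO(LR^qN^{-3q/2})$.
\item[(c)] Suppose that the condition in (a) holds with $\norm\cdot$ replaced by $\norm h_H=\ip{Hh}h^{1/2}$, where $H\succeq0$ has eigenvalues $\lambda_1\geq\lambda_2\geq\cdots$, padded with zeros. Then the error is
\[
\cO\left(LR^q\Big(\frac{\lambda_1+\cdots+\lambda_N}N\Big)^{q/2}N^{-(3q-2)/2}\right).
\]
If $\tr H\leq1$, this is $\cO(LR^qN^{-(2q-1)})$.
\end{enumerate}
\end{corollary}

For $\nu=1$, the exponent $2/(3p+1)$ in \eqref{eq:old} thus drops to $2/(3p+3)$ in case (b), and to $2/(4p+2)$ in case (c) with bounded trace.

By Lemma~\ref{lem:profile}, a nonzero sequence $E_N$ cannot decay faster than $N^{-(2p+1)}$. The algorithm itself can converge faster, and a second measure of smoothness captures this. For a subspace $V$, let $W(V)$ be the least constant such that
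\[
\big|(\nabla^pf(x)-\nabla^pf(x'))[h,\ldots,h,v]\big|\leq W(V)\norm{x-x'}\norm h^{p-1}\norm v
\]
for all $x,x',h\in\R^d$ and $v\in V$. For $k\geq0$, the \emph{width} $W_k$ is the infimum of $W(V)$ over subspaces of codimension at most $k$. Thus $W_0$ is the Lipschitz constant of $\nabla^pf$. For $\theta>0$, put
\[
D(\theta)=\sum_{k\geq0}\ln\max\{1,W_k/\theta\}.
\]

\begin{theorem}\label{thm:width}
If $W_k\leq L(k+1)^{-\beta}$ for some $L,\beta>0$ and all $k\geq0$, then the error of Algorithm~\ref{alg:main} after $N\geq2$ calls is
\[
\cO\left(LR^{p+1}N^{-(3p+1)/2-\beta}\right),
\]
with a constant depending on $p$ and $\beta$. For arbitrary widths with $W_0<\infty$, the algorithm finds an $\epsilon$-accurate solution within
\[
\cO\left(\inf_{\theta>0}\left[1+D(\theta)+(\theta R^{p+1}/\epsilon)^{2/(3p+1)}\right]\cdot\ln\left(2+W_0R^{p+1}/\epsilon\right)\right)
\]
oracle calls.
\end{theorem}

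Finally, we show that \eqref{eq:new} cannot be improved for any profile.

\begin{theorem}\label{thm:lower}
Let $f_0$ be any function satisfying Assumption~\ref{ass:f}, in any dimension. Let $N\geq1$ and $d\geq3N+1$. For every deterministic method that makes at most $N$ oracle calls, there is a function $f$ on $\R^d$ that satisfies Assumptions~\ref{ass:f} and~\ref{ass:R}, has $\omega_k(r;f)\leq\omega_k(r;f_0)$ for all $k$ and $r$, and on which the output $\hat x$ of the method obeys
\[
f(\hat x)-f^*\geq\frac p{2\cdot12^{p+1}(p+1)!}\;N\,\omega_N\!\left(RN^{-3/2};f_0\right).
\]
In these dimensions, the rates in Corollary~\ref{cor:classes} (with $\tr H\leq1$ in case (c)) and the first rate in Theorem~\ref{thm:width} are also optimal for deterministic methods on their own classes.
\end{theorem}

Together, Theorems~\ref{thm:main} and~\ref{thm:lower} show that the deterministic minimax error in high dimension is $\Theta(N\omega_N(RN^{-3/2}))$ for every smoothness profile.

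These results concern oracle calls. Our numerical constants are larger than those of \citet{kg22}, and our iterations need more arithmetic. Each iteration requires a center of a log-concave measure, which one would estimate by sampling, as in \citet{bv04}. It also requires the solution of \eqref{eq:step}. For $p=2$ this is a convex trust-region problem. For $p\geq3$ it may be nonconvex, but the proofs use only its first-order stationarity condition.

\appendix
\part*{Appendix}

\section{Proof of Lemma~\ref{lem:profile}}

A subfamily of an admissible family is admissible, and increasing $r$ relaxes the constraint. This gives the monotonicity of the profile. By the Lagrange form of the remainder, there is $t\in[0,1]$ with
\[
f(x+u)-\Phi(x+u;x)=\frac1{p!}\left(\nabla^pf(x+tu)[u]^p-\nabla^pf(x)[u]^p\right),
\]
which proves \eqref{eq:taylor}. Next,
\[
\Omega(su)=s^p\sup_{x,\ |t|\leq s}\left|\nabla^pf(x+tu)[u]^p-\nabla^pf(x)[u]^p\right|.
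\]
An interval of length at most $1$ splits into $\lceil1/s\rceil$ intervals of length at most $s$. Hence $\Omega(u)\leq\lceil1/s\rceil s^{-p}\Omega(su)$, and the first inequality in \eqref{eq:scale} follows. For the second, take an admissible family for $\omega_n(r/\sqrt m)$ and repeat each vector $m$ times.

For $m\geq n$, the first inequality in \eqref{eq:scale} with $s=(m/n)^{3/2}$ gives
\[
E_m\leq m\,\omega_n(Rm^{-3/2})\leq(n/m)^{3p/2-1}E_n\leq E_n.
\]
Using the second inequality with $m=2$ and then the first with $s=1/4$, we get
\[
E_{2n}\geq2n\,\omega_n(Rn^{-3/2}/4)\geq2\cdot4^{-(p+1)}E_n=2^{-(2p+1)}E_n.\tag*{\qed}
\]

\section{Proof of Lemma~\ref{lem:step}}

Let $e=A^\top\nabla\Phi(x^+;y)$. Stationarity of $a$ means that $\ip e{a'-a}\geq0$ whenever $\norm{a'}\leq1$, that is, $\ip ea+\norm e\leq0$. Since $A^\top g=e+A^\top w$ and $\norm a\leq1$,
\[
\ip g{x^+-y}+\norm{A^\top g}=\ip{e+A^\top w}a+\norm{e+A^\top w}\leq2\norm{A^\top w}.
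\]
This is \eqref{eq:stat}.

If $A^\top w=0$, then \eqref{eq:witness} holds with $c=0$. Otherwise, let $b=A^\top w/\norm{A^\top w}$ and
\[
\pi(t)=\Phi(x^++tAb;x^+)-\Phi(x^++tAb;y).
\]
This polynomial has degree at most $p$, and $\pi'(0)=\ip w{Ab}=\norm{A^\top w}$. By Bernstein's inequality, there is $t$ with $|t|\leq1/2$ and $|\pi(t)|\geq\norm{A^\top w}/(2p)$. Comparing both terms of $\pi(t)$ with $f(x^++tAb)$ by \eqref{eq:taylor}, we obtain
\[
\frac{\norm{A^\top w}}{2p}\leq\frac{\Omega(tAb)+\Omega(A(a+tb))}{p!}.
\]
Hence one of the vectors $c=tb$ and $c=a+tb$ satisfies \eqref{eq:witness}.\qed

\section{Proof of Theorem~\ref{thm:gap}}

\paragraph{Number of calls and size of the gap.}
Initially $f(x)=\ell+2\eta$, and each descent lowers $f(x)$ by at least $\eta/(2n)$. So there are at most $2n$ descents, besides at most $21n$ cuts and $n$ contractions. This makes at most $24n$ iterations and $48n$ calls. The value $f(x)$ never increases. At either successful exit, the returned gap is at most $2\eta=2\delta/3$. It remains to prove \eqref{eq:fail}, and to show that $21n$ cuts imply $\ell\leq f^*$.

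If a contraction replaces $B$ by $B_+=B(I-\Pi/2)$, then
\begin{equation}\label{eq:contract}
B_+B_+^\top=BB^\top-\tfrac34B\Pi B^\top,\qquad\det B_+\geq\tfrac14\det B>0,
\end{equation}
because $\Pi$ has rank at most two. In particular, $B$ stays invertible and $BB^\top$ never increases.

\paragraph{Counting contractions.}
Consider one contraction. Apply Lemma~\ref{lem:step} with $A=B/n$, and put $u=Bc/n$. Since $\norm{B^\top w}>\eta/4$, we have
\[
\Omega(u)\geq\frac{(p-1)!\,\eta}{16n}.
\]
The vector $c$ lies in the range of $\Pi$ and has norm at most $3/2$, so $cc^\top\preceq\frac94\Pi$. By \eqref{eq:contract},
\[
uu^\top\preceq\frac9{4n^2}B\Pi B^\top=\frac3{n^2}\left(BB^\top-B_+B_+^\top\right).
\]
A failed run provides $n$ such vectors, and the right-hand sides telescope:
\[
\sum_{i=1}^nu_iu_i^\top\preceq\frac{3\rho^2}{n^2}I=\frac{R^2}{n^3}I.
\]
Therefore $\omega_n(Rn^{-3/2})\geq(p-1)!\,\eta/(16n)$. As $\delta=3\eta$, this is \eqref{eq:fail}.

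\paragraph{Each cut has a margin.}
Suppose from now on that $f^*\leq\ell$. We will show that the run makes fewer than $21n$ cuts. At a cut we have
\[
f(x)>\ell+\eta,\qquad f(x^+)>f(x)-\frac\eta{2n},\qquad\norm{B^\top w}\leq\frac\eta4.
\]
Consider the point $\bar x=x+(x^*-x)/n=y+(x^*-z)/n$. By convexity,
\[
f(x^+)+\ip g{\bar x-x^+}\leq f(\bar x)\leq\Big(1-\frac1n\Big)f(x)+\frac\ell n<f(x)-\frac\eta n.
\]
It follows that
\[
\ip g{y-x^+}+\frac1n\ip g{x^*-z}<-\frac\eta{2n}.
\]
On the other hand, \eqref{eq:stat} gives $\ip g{y-x^+}\geq\norm{B^\top g}/n-\eta/(2n)$. Combining the two inequalities, we get
\begin{equation}\label{eq:margin}
\ip g{x^*-z}<-\norm{B^\top g}.
\end{equation}
In particular, $g\neq0$.

\paragraph{Counting cuts.}
Let the run make $T$ cuts, with normals $g_1,\ldots,g_T$, and let $K$ and $B$ now denote the final set and matrix. Each cut passes through a center, so
\begin{equation}\label{eq:up}
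\gamma(K)\leq(2/3)^T.
\end{equation}
Define the symmetric set
\[
Q=\{h\in\R^d:|\ip{g_i}h|\leq\norm{B^\top g_i}\text{ for }i=1,\ldots,T\}.
\]
Since $BB^\top$ never increases, \eqref{eq:margin} holds for each cut with the final matrix $B$. Hence $x^*+Q\subset K$.

Let $\gamma_0=\cN(0,\rho^2I/4)$, $\gamma_B=\cN(0,BB^\top/4)$ and $s=x^*-x^0$. The symmetry of $Q$ gives
\[
\gamma(x^*+Q)=e^{-2\norm s^2/\rho^2}\int_Q\cosh\left(4\ip sh/\rho^2\right)d\gamma_0(h)\geq e^{-6n}\gamma_0(Q).
\]
Since $(BB^\top)^{-1}\succeq\rho^{-2}I$, the ratio of the two centered densities satisfies
\[
\frac{d\gamma_0}{d\gamma_B}(h)=\frac{\det B}{\rho^d}\exp\left(2\ip{(BB^\top)^{-1}h}h-\frac{2\norm h^2}{\rho^2}\right)\geq\frac{\det B}{\rho^d}\geq4^{-n},
\]
where the last step uses \eqref{eq:contract}. Under $\gamma_B$, the variable $\ip{g_i}h$ has standard deviation $\norm{B^\top g_i}/2$. So each constraint defining $Q$ holds with probability greater than $0.95$, and \v Sid\'ak's inequality yields $\gamma_B(Q)\geq0.95^T$. Together with \eqref{eq:up}, these estimates give
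\[
e^{-6n}\,4^{-n}\,0.95^T\leq(2/3)^T.
\]
Thus $T\leq n(6+\ln4)/\ln1.425<21n$. Consequently, a run that reaches $21n$ cuts has $f^*>\ell$.\qed

\section{Proof of Theorem~\ref{thm:main}}

The initial value of $\fl$ is the minimum of a tangent plane of $f$ over the ball of radius $R$ around $x^0$, so $\fl\leq f^*$. By Theorem~\ref{thm:gap}, this remains true and the gap never increases. By \eqref{eq:stat}, the initial gap $\delta_0$ satisfies
\begin{equation}\label{eq:init}
\delta_0\leq2R\norm w,
\end{equation}
where $w$ comes from the initial step. We state the count of oracle calls as a lemma, since we will need it twice.

\begin{lemma}\label{lem:count}
Let $\kappa\geq7/2$, and let $\epsilon_n\geq0$ be a non-increasing sequence with $\epsilon_n\leq2^\kappa\epsilon_{2n}$ and $\delta_0\leq2^\kappa\epsilon_1$. Suppose that a run of Algorithm~\ref{alg:gap} with parameter $n$ can fail only if its input gap is at most $\epsilon_n$. Then, for every $n\geq1$, Algorithm~\ref{alg:main} reaches a gap of at most $\epsilon_n$ within $768\kappa n$ calls. After any $N\geq2$ calls, its gap is at most $C\epsilon_N$, where $C$ depends only on $\kappa$.
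\end{lemma}

\begin{proof}
Let $m$ be the power of two with $n\leq m\leq2n-1$. Call a run \emph{early} if its input gap exceeds $\epsilon_m$. The early runs precede all other runs. An early run with parameter $m$ cannot fail, so every early run has a parameter of the form $k=m2^{-j}$ with $j\geq0$.

The first run with parameter $k$ has input gap at most $2^\kappa\epsilon_k\leq2^{\kappa(j+1)}\epsilon_m$. For $k=1$ this is assumed. For $k>1$ it holds because the preceding run failed with parameter $k/2$. All runs with parameter $k$ except the last one succeed. Hence the $i$-th of them can be early only if
\[
(2/3)^{i-1}2^{\kappa(j+1)}>1.
\]
This forces $i<1+1.71\kappa(j+1)\leq2\kappa(j+1)$. The initial step and all early runs therefore take at most
\[
2+\sum_{j\geq0}2\kappa(j+1)\cdot48m2^{-j}=2+384\kappa m\leq768\kappa n
\]
calls. After them, the gap is at most $\epsilon_m\leq\epsilon_n$.

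For the last claim, let $n=\max\{1,\lfloor N/(768\kappa)\rfloor\}$ and $J=\lceil\log_2(1536\kappa)\rceil$, so that $N\leq2^Jn$. By the first claim, or by the bound on $\delta_0$ if $N<768\kappa$, the gap after $N$ calls is at most
\[
2^\kappa\epsilon_n\leq2^{\kappa(J+1)}\epsilon_{2^Jn}\leq2^{\kappa(J+1)}\epsilon_N.\qedhere
\]
\end{proof}

Take $\kappa=2p+1$ and $\epsilon_n=48E_n/(p-1)!$. Using \eqref{eq:init}, then \eqref{eq:witness} with $A=RI$, and then \eqref{eq:scale} with $s=1/2$, we get
\[
\delta_0\leq\frac{8\,\omega_1(2R)}{(p-1)!}\leq\frac{2^{p+4}E_1}{(p-1)!}\leq2^\kappa\epsilon_1.
\]
Lemma~\ref{lem:profile} and Theorem~\ref{thm:gap} supply the other hypotheses of Lemma~\ref{lem:count}. Since the gap bounds $f(x)-f^*$, the theorem follows.\qed

\section{Proof of Corollary~\ref{cor:classes}}

Let $\sum_{i=1}^nu_iu_i^\top\preceq r^2I$. Then $\norm{u_i}\leq r$ for each $i$.

In case (a), $\Omega(u)\leq L\norm u^q$, so $\omega_n(r)\leq Lr^q$.

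In case (b), $\Omega(u)\leq\frac Lm\sum_j|\ip{a_j}u|^q$. Since $q\geq2$,
\[
\sum_{i=1}^n\Omega(u_i)\leq\frac{Lr^{q-2}}m\sum_{j=1}^m\sum_{i=1}^n\ip{a_j}{u_i}^2\leq Lr^q,
\]
so $\omega_n(r)\leq Lr^q/n$.

In case (c), $\Omega(u)\leq L\norm u_H^q$. The matrix $U=\sum_iu_iu_i^\top$ has rank at most $n$ and $U\preceq r^2I$. Hence $\sum_i\norm{u_i}_H^2=\tr(HU)\leq r^2(\lambda_1+\cdots+\lambda_n)$, and
\[
\omega_n(r)\leq Lr^q\Big(\frac{\lambda_1+\cdots+\lambda_n}n\Big)^{q/2}.
\]
Substituting these three bounds into \eqref{eq:new} completes the proof.\qed

\section{Proof of Theorem~\ref{thm:width}}

We first show that, for any $\theta>0$, a failed run with parameter $n\geq4D(\theta)$ has input gap
\begin{equation}\label{eq:fail2}
\delta\leq\frac{156\,\theta R^{p+1}}{p!\,n^{(3p+1)/2}}.
\end{equation}
Let $B_i$ be the matrix just before the $i$-th contraction, and $B_{n+1}$ the final matrix. Let $w_i$ and $\Pi_i$ be the residual and the projector of that contraction, and set $s_i=w_i/\norm{B_i^\top w_i}$. The unit vector $B_i^\top s_i$ lies in the range of $\Pi_i$, so
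\[
(B_{i+1}B_{i+1}^\top)^{-1}=B_i^{-\top}(I+3\Pi_i)B_i^{-1}\succeq(B_iB_i^\top)^{-1}+3s_is_i^\top.
\]
Thus $G_i=\rho^{-2}I+3\sum_{j<i}s_js_j^\top$ satisfies $G_i\preceq(B_iB_i^\top)^{-1}$. It follows that $\ip{G_i^{-1}s_i}{s_i}\geq1$, and hence $\det G_{i+1}\geq4\det G_i$. Let $\mu_1\geq\mu_2\geq\cdots$ be the eigenvalues of $S=\rho^2\sum_{i=1}^ns_is_i^\top$, padded with zeros. Since $S$ has rank at most $n$, we have shown that
\begin{equation}\label{eq:det}
\prod_{j=1}^n(1+3\mu_j)\geq4^n.
\end{equation}

Next we bound the eigenvalues from above. Let $P_V$ be the orthogonal projector onto a subspace $V$. Taylor's formula for $t\mapsto\ip{\nabla f(y+th)}v$ with $v\in V$ gives
\begin{equation}\label{eq:res}
\norm{P_V(\nabla f(y+h)-\nabla\Phi(y+h;y))}\leq W(V)\norm h^p/p!.
\end{equation}
Every step of the run has $\norm{x^+-y}\leq\rho/n$, and $\norm{B_i^\top w_i}>\eta/4$. Therefore
\[
\rho\norm{P_Vs_i}\leq\zeta W(V),\qquad\text{where}\quad\zeta=\frac{4\rho^{p+1}}{p!\,n^p\eta}.
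\]
If $V$ has codimension at most $k$, then $\sum_{j>k}\mu_j\leq\tr(P_VS)\leq n\zeta^2W(V)^2$. Taking the infimum over $V$ with $k=\lfloor j/2\rfloor$, we obtain
\[
\mu_j\leq\frac{2n}j\,\zeta^2W_{\lfloor j/2\rfloor}^2.
\]
Suppose that $\zeta\theta\leq1/13$. Then
\[
1+3\mu_j\leq\Big(1+\frac{6n}{169j}\Big)\max\{1,W_{\lfloor j/2\rfloor}/\theta\}^2.
\]
Using $\ln(1+t)\leq\sqrt t$ and $\sum_{j\leq n}j^{-1/2}\leq2\sqrt n$ in \eqref{eq:det}, we get
\[
n\ln4\leq\frac{2\sqrt6}{13}\,n+4D(\theta)\leq1.377\,n,
\]
which is false. So $\zeta\theta>1/13$. Since $\delta=3\eta$ and $\rho\leq R/\sqrt n$, this proves \eqref{eq:fail2}. Note also that \eqref{eq:init} and \eqref{eq:res} give $\delta_0\leq2W_0R^{p+1}/p!$.

Now let $W_k\leq L(k+1)^{-\beta}$. For every $s>0$,
\[
D(Ls^{-\beta})\leq\beta\sum_{1\leq j\leq s}\ln\frac sj\leq\beta\int_0^s\ln\frac st\,dt=\beta s.
\]
Choosing $s=n/(4\beta+1)$, we see that \eqref{eq:fail2} applies with $\theta=L((4\beta+1)/n)^\beta$. The first claim now follows from Lemma~\ref{lem:count} with
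\[
\kappa=\frac{3p+1}2+\beta,\qquad\epsilon_n=\frac{156(4\beta+1)^\beta LR^{p+1}}{p!\,n^\kappa}.
\]

For the second claim, fix $\theta>0$. Let $m$ be the least positive integer such that $m\geq4D(\theta)$ and the right-hand side of \eqref{eq:fail2} at $n=m$ is at most $\epsilon$. While the gap exceeds $\epsilon$, no run with parameter at least $m$ fails, so all parameters stay below $2m$. The failed runs cost at most $96m$ calls in total. There are $\cO(\ln(2+\delta_0/\epsilon))$ successful runs, and each costs at most $96m$ calls. Since $m=\cO(1+D(\theta)+(\theta R^{p+1}/\epsilon)^{2/(3p+1)})$, the claim follows.\qed

\section{Proof of Theorem~\ref{thm:lower}}

We use a chain function with a resisting oracle, as in \citet{arjevani19} and \citet{nesterov21}. We truncate the $p$-th derivative of each link, which lets the function fit under an arbitrary profile. We may assume that $x^0=0$ and that the method makes exactly $N$ calls.

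\paragraph{The function.}
Let $\varphi\colon\R\to\R$ be the $p$ times continuously differentiable function that vanishes on $(-\infty,0]$ and has $\varphi^{(p)}(s)=\min\{s,1\}$ for $s\geq0$. It is convex and equals $s^{p+1}/(p+1)!$ on $[0,1]$. Hence $\chi(s)=\varphi(s)-s/p!$ is minimized at $s=1$, and $\chi(0)-\chi(1)=p/(p+1)!$.

For orthonormal vectors $v_1,\ldots,v_{2N}$, with $v_{2N+1}=0$, and a number $M\geq0$, define
\[
a_i=\frac{v_i-v_{i+1}}2,\qquad\tau=\frac R{2(2N)^{3/2}},\qquad f(x)=M\sum_{i=1}^{2N}\chi\Big(\frac{\ip{a_i}x}\tau\Big).
\]
This function satisfies Assumption~\ref{ass:f}. The point $x^*=2\tau\sum_i(2N+1-i)v_i$ has $\ip{a_i}{x^*}=\tau$ for all $i$. So it minimizes every term, and $\norm{x^*}\leq2\tau(2N)^{3/2}=R$. Let $P$ be the orthogonal projector onto the span of the $v_i$. Then
\begin{equation}\label{eq:frame}
\sum_{i=1}^{2N}\ip{a_i}u^2\leq\norm{Pu}^2\qquad\text{for all }u\in\R^d.
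\end{equation}

\paragraph{The resisting oracle.}
When the $k$-th query $x_k$ arrives, choose a unit vector $v_k$ orthogonal to $x_1,\ldots,x_k$ and to $v_1,\ldots,v_{k-1}$. Answer with the derivatives at $x_k$ of
\[
M\sum_{i<k}\varphi\Big(\frac{\ip{a_i}x}\tau\Big)-\frac{M\ip{v_1}x}{2\tau\,p!}.
\]
After the output $\hat x$ is announced, choose $v_{N+1},\ldots,v_{2N}$ orthonormal and orthogonal to $\hat x$, to all queries and to $v_1,\ldots,v_N$. This is possible because $d\geq3N+1$.

We have $\ip{a_i}{x_k}=0$ for $i\geq k$, and the derivatives of $\varphi$ of orders $0,\ldots,p$ vanish at zero. Also $\sum_ia_i=v_1/2$. Hence all answers agree with $f$. Since $\ip{a_i}{\hat x}=0$ for $i>N$,
\begin{equation}\label{eq:lb}
f(\hat x)-f^*\geq\frac{pNM}{(p+1)!}.
\end{equation}

\paragraph{The profile.}
Let $\psi(s)=s^p\min\{s,1\}$ for $s\geq0$. We have $|\varphi^{(p)}(s)-\varphi^{(p)}(s')|\leq\min\{|s-s'|,1\}$, and $\psi(s)/s^2$ is non-decreasing. Together with \eqref{eq:frame}, this gives
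\[
\Omega(u)\leq M\sum_i\psi\left(|\ip{a_i}u|/\tau\right)\leq M\psi\left(\norm{Pu}/\tau\right).
\]
If $\sum_{i=1}^ku_iu_i^\top\preceq r^2I$, then $\norm{u_i}\leq r$ and $\sum_i\norm{Pu_i}^2\leq2Nr^2$. Therefore
\[
\omega_k(r;f)\leq M\psi(s),\qquad\text{where}\quad s=\frac r\tau\min\left\{1,\sqrt{2N/k}\right\}.
\]
On the other hand, $r/\sqrt{\lceil k/N\rceil}\geq s\tau/2$ and $s^p/\lceil1/s\rceil\geq\psi(s)/2$. So Lemma~\ref{lem:profile}, applied to $f_0$, gives
\[
\omega_k(r;f_0)\geq\omega_{\lceil k/N\rceil N}(r;f_0)\geq\omega_N(s\tau/2;f_0)\geq\tfrac12\psi(s)\,\omega_N(\tau/2;f_0).
\]
With $M=\frac12\omega_N(\tau/2;f_0)$, the profile of $f$ is thus dominated by that of $f_0$. Since $\tau/2\geq RN^{-3/2}/12$, inequality \eqref{eq:scale} gives
\[
M\geq\tfrac12\,12^{-(p+1)}\,\omega_N(RN^{-3/2};f_0).
\]
Substituting this into \eqref{eq:lb} proves the first claim.

\paragraph{The specific classes.}
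For every $\nu\in(0,1]$, the function $\varphi^{(p)}$ is $\nu$-H\"older with constant $1$. By \eqref{eq:frame} and the Cauchy--Schwarz inequality,
\[
\big|(\nabla^pf(x)-\nabla^pf(x'))[h,\ldots,h,v]\big|\leq M\tau^{-q}\norm{P(x-x')}^\nu\norm{Ph}^{p-1}\norm{Pv}.
\]
Hence a suitable choice of $M$ places $f$ in each class:
\begin{itemize}
\item for Corollary~\ref{cor:classes}(a), take $M=L\tau^q$;
\item for Corollary~\ref{cor:classes}(b), take $M=L\tau^q/(2N)$, with $m=2N$ and $\varphi_j(t)=2NM\chi(t/\tau)$;
\item for Corollary~\ref{cor:classes}(c), take $M=L\tau^q(2N)^{-q/2}$, with $H=P/(2N)$;
\item for Theorem~\ref{thm:width}, take $M=L\tau^{p+1}(2N)^{-\beta}$, so that $W_k\leq L(2N)^{-\beta}$ for $k<2N$ and $W_k=0$ for $k\geq2N$.
\end{itemize}
In each case, \eqref{eq:lb} matches the corresponding upper bound up to a constant factor.\qed

\end{document}
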